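# Sublinear Q-Search Trees: How Channel Capacity Sets the Memory, Time and Lookahead of Hierarchical Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much memory, time and lookahead an agent needs in order to form the information-bottleneck tree abstraction of Larsson, Maity and Tsiotras at a given trade-off parameter $\beta$. For a uniform prior, all three are governed by $\beta C$, where $C$ is the capacity of the channel from cells to the relevant variable. The optimal tree of a map with $N$ cells has at most $N^{\alpha+o(1)}$ nodes, with a worst-case exponent $\alpha<1$ that satisfies $1/(1-\alpha)=\beta C-\ln\beta+O(1)$. Given access to the multi-resolution averages of the map, we compute the exact optimum in sublinear time, with an exponent that has the same expansion. We also prove a converse to the known inclusion of the greedy tree in the optimal tree, and find the sharp lookahead threshold at which it holds.

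## 1 Introduction

Hierarchical maps allow an autonomous agent to spend its resources on the parts of the environment that matter. Larsson, Maity and Tsiotras [1] select such a map by maximizing the information bottleneck objective $I(T;Y)-I(T;X)/\beta$ of [6] over quadtrees. They give a Greedy algorithm and an optimal algorithm, Q-tree search, and prove that the first returns a subtree of the second. They interpret $\beta$ as a measure of the agent's computational resources.

Later works have treated hard constraints by integer and linear programming [2, 3], and have related the hard and soft formulations by duality [4]. Jin and Larsson [5] identify the evaluation of the entire finest-resolution tree as a main limitation of Q-tree search. They propose an approximate Monte Carlo method and assess it experimentally.

Related questions arise in quantization and statistics. The recursion behind Q-tree search is a form of optimal pruning [7, 8]. Lookahead rules are used in growing tree-structured quantizers [10] and in Bayesian sequential analysis [11]. The question closest to ours is that of György, Linder, Chou and Betts [9], who ask when an optimal entropy-constrained quantizer has finitely many codewords.

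To our knowledge, none of these works determines *what a given $\beta$ costs the agent*. The objective charges for entropy, whereas the agent stores nodes and reads map entries. Small cells contribute little entropy, so it is not evident that a fixed $\beta$ limits either expense substantially.

In this paper, we answer this question in the worst case over maps.

1. **Memory.** The optimal tree is polynomially smaller than the map. We determine the reciprocal of the saving in the exponent up to an additive constant. On occupancy grids the exponent is approximately $1-1/(\beta\ln2)$ for Q-tree search and $1-2/\beta$ for Greedy.
2. **Lookahead.** Greedy with lookahead, run at $\beta/\theta$, contains the optimal tree for $\beta$ once the lookahead exceeds a bound independent of the resolution. For large $\beta$ and lookahead $a\beta C/\ln4$ on quadtrees, the threshold value of $\theta$ solves $\theta=1-e^{-a\theta}$.
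3. **Time.** With the same access to the map that Greedy uses, the exact optimum can be found in sublinear time. The exponent is optimal up to replacing $\beta$ by $\beta+O(1)$.

Several of our tools are classical. Exponential decay under a packing condition is the John–Nirenberg phenomenon [13], and our counting lemma is a Bellman-function argument of the kind used for sharp dyadic inequalities [14]. Searching with optimistic boundary values is the idea of AO* [12] and of inner truncation [11]. Our constructions borrow devices from random number generation [16, 17].

Section 2 reviews the framework, and Section 3 defines the resource measures. Section 4 states the results, Section 5 evaluates them for occupancy grids, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Tree Decompositions

Fix an even integer $n\ge4$, so that $n=4$ gives quadtrees and $n=8$ gives octrees. Let $\mathcal T_{\mathcal W}$ be the complete $n$-ary tree of depth $\ell$. Its $N=n^\ell$ leaves are the *cells*.

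A *subtree rooted at $t$* is obtained from $\{t\}$ by repeatedly expanding a leaf into its $n$ children. An *abstraction* is a subtree rooted at the root $t_0$. We write $|\mathcal S|$ for the number of nodes of $\mathcal S$, and $\mathcal S_{(z)}$ for the part of $\mathcal S$ rooted at $z$.

A *map* assigns to each cell $x$ a distribution $p(\cdot|x)$ on a finite set $\Omega_Y$. Until Section 4.5, the cell $X$ is uniformly distributed. Let $p(t)$ be the probability that $X$ lies under $t$, and let $\mu_t=p(\cdot|t)$ be the average of the distributions of these cells. Logarithms are natural.

### 2.2 Information-Theoretic Tree Search

For an interior node $t$ of $\mathcal T_{\mathcal W}$ with children $\mathcal C(t)$, put

$$
J(t)=H(\mu_t)-\frac1n\sum_{t'\in\mathcal C(t)}H(\mu_{t'}),\qquad \lambda=\frac{\ln n}{\beta}.
$$

Thus $J(t)$ is the Jensen–Shannon divergence of the children.

Given a subtree $\mathcal S$ rooted at $t$, draw a uniform cell under $t$. Let $Z_{\mathcal S}$ be the leaf of $\mathcal S$ that contains it, and let $\tau_{\mathcal S}$ be the distance from $t$ to that leaf. The *mean depth* and the *gain* of $\mathcal S$ are

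$$
m(\mathcal S)=\sum_{z\in\mathcal N_{\rm int}(\mathcal S)}\frac{p(z)}{p(t)}=\mathbb E\tau_{\mathcal S},
\qquad
g(\mathcal S)=\sum_{z\in\mathcal N_{\rm int}(\mathcal S)}\frac{p(z)}{p(t)}J(z)=H(\mu_t)-\mathbb EH(\mu_{Z_{\mathcal S}}),
$$

where $\mathcal N_{\rm int}(\mathcal S)$ is the set of interior nodes. The objective of [1] is then $L_Y(\mathcal T;\beta)=g(\mathcal T)-\lambda m(\mathcal T)$.

The node-wise Q-function of [1], divided by $p(t)$, vanishes on cells and satisfies

$$
q(t)=\max\Big\{J(t)-\lambda+\frac1n\sum_{t'\in\mathcal C(t)}q(t'),\ 0\Big\}. \tag{1}
$$

By backward induction (see [1, Lemma 4.6]),

$$
q(t)=\max_{\mathcal S\text{ rooted at }t}\big[g(\mathcal S)-\lambda m(\mathcal S)\big], \tag{2}
$$

and the maximum is attained by starting at $t$ and expanding nodes whenever $q>0$. Doing so from $t_0$ gives the minimal optimal abstraction $\mathcal T_{\rm Q}(\beta)$. Expanding nodes whenever $J>\lambda$ gives the Greedy tree $\mathcal T_{\rm G}(\beta)\subseteq\mathcal T_{\rm Q}(\beta)$.

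### 2.3 Channel Capacity

All maps take their cell distributions from a fixed set $\mathcal M$ with at least two elements. Its *capacity* is

$$
C=\sup\Big\{H\Big(\sum_i\pi_i\nu_i\Big)-\sum_i\pi_iH(\nu_i)\Big\}>0,
$$

where the supremum is over finite families $\nu_i\in\mathcal M$ and probability vectors $\pi$. For *occupancy grids*, $\mathcal M$ consists of all distributions on $\{0,1\}$ and $C=\ln2$. If occupancy probabilities are clamped to $[\delta,1-\delta]$, then $C=\ln2-h(\delta)$, where $h$ is the binary entropy.

The redundancy–capacity theorem [15] states that there is a distribution $\nu$ with $\mathrm D_{\rm KL}(\mu\|\nu)\le C$ for all $\mu\in\mathcal M$. Define

$$
U(t)=C-\mathrm D_{\rm KL}(\mu_t\|\nu).
$$

For occupancy grids, $U(t)=H(\mu_t)$. In general $0\le U\le C$ by convexity. Since $U(t)$ differs from $H(\mu_t)$ by an affine function of $\mu_t$,

$$
g(\mathcal S)+\mathbb EU(Z_{\mathcal S})=U(t)\le C\qquad\text{for every }\mathcal S\text{ rooted at }t. \tag{3}
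$$

## 3 Problem Formulation

The basic parameter of the problem is

$$
K=\frac C\lambda=\frac{\beta C}{\ln n},
$$

the number of levels of expansion that a gain of $C$ can pay for. If $t$ is interior to $\mathcal T=\mathcal T_{\rm Q}(\beta)$, then (2) and (3) give $0<q(t)\le C-\lambda m(\mathcal T_{(t)})$. Hence

$$
m(\mathcal T_{(t)})<K\qquad\text{at every interior node }t. \tag{4}
$$

For $K\le1$ the optimal tree is therefore the root, and we assume $K>1$ from now on.

It matters that (4) holds at every node. Consider the tree formed by expanding the path to one node at depth $\lceil\log_n\ell\rceil$, and everything under that node. Its mean depth is less than $3$, but it has at least $N/(n\ell)$ leaves. A bound on the rate $I(T;X)$ alone thus gives no polynomial saving.

**Definition 3.1.** The *memory exponent* of Q-tree search is

$$
\alpha_{\rm Q}(\beta)=\limsup_{\ell\to\infty}\ \max_{\text{maps}}\frac{\ln|\mathcal T_{\rm Q}(\beta)|}{\ln N}.
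$$

The exponent $\alpha_{\rm G}(\beta)$ of Greedy is defined in the same way.

**Definition 3.2.** The *$r$-step lookahead tree* $\mathcal T_{{\rm G},r}(\beta)$ is grown from $t_0$ by expanding $t$ whenever some subtree $\mathcal S$ rooted at $t$, of height at most $r$, has $g(\mathcal S)>\lambda m(\mathcal S)$. The case $r=1$ is Greedy.

**Definition 3.3.** A *query* to a node $t$ returns $\mu_t$. *Time* counts queries, arithmetic operations, comparisons and logarithms, with $C$ and $\nu$ given.

This is the access that Greedy uses. It is available when the agent consults a stored multi-resolution map. Forming the averages from raw cells takes linear time, but does not depend on $\beta$.

Constants in $O(\cdot)$ depend only on $n$, $\Omega_Y$ and $\mathcal M$.

## 4 Algorithmic Solutions and Their Cost

We first find the memory exponents of the two algorithms of [1]. We then relate the algorithms through lookahead, and finally give a sublinear replacement for Q-tree search.

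### 4.1 The Greedy Approach

Every Greedy expansion must change the occupancy probability by a definite amount. This drives the probability towards $0$ or $1$, where expansion ends.

**Theorem 4.1.** For occupancy grids, as $\beta\to\infty$,

$$
\alpha_{\rm G}(\beta)=1-\frac2\beta+O(\beta^{-3/2}).
$$

In the maps that attain this rate, the occupancy probability along a random branch follows a discrete Wright–Fisher diffusion. The constant $2$ corresponds to the classical decay rate of heterozygosity for that diffusion.

### 4.2 The Q-tree Search Algorithm

Put $c=n/(n-1)$ and $W=K+c$. Let $\gamma=\gamma(K)$ be the solution in $(0,1)$ of

$$
(W/c)^\gamma\,(n-n^\gamma)=n-1. \tag{5}
$$

**Lemma 4.2.** For $K\ge1$, the solution of (5) exists, is unique, and increases continuously with $K$. As $K\to\infty$,

$$
\frac1{1-\gamma}=K\ln n-\ln K+O(1).
$$

If $m(\mathcal T_{(t)})\le K$ at every node of a tree $\mathcal T$, then $\mathcal T$ has at most $(W/\gamma)n^{\gamma k}$ interior nodes at depth $k$.

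The next lemma shows that, up to an additive constant, (4) is the only restriction on which trees can occur inside an optimal abstraction.

**Lemma 4.3.** Let $A=1+c|\Omega_Y|$. For every $\beta$ there is an integer $d$ with the following property. For each abstraction $\mathcal B$ of height at most $\ell-d$, there is a map for which $J=0$ on $\mathcal N_{\rm int}(\mathcal B)$ and

$$
q(t)\ge\lambda\big(K-A-m(\mathcal B_{(t)})\big)\qquad\text{at every node }t\text{ of }\mathcal B.
$$

**Theorem 4.4.** Every map satisfies $|\mathcal T_{\rm Q}(\beta)|=O(KN^\gamma)$. Conversely, there is a constant $A'$ such that, for each sufficiently large $\beta$, there are maps with $|\mathcal T_{\rm Q}(\beta)|\ge N^{\gamma_--o(1)}$ as $\ell\to\infty$, where

$$
\frac1{1-\gamma_-}=\beta C-\ln\beta-A'.
$$

In particular, $\alpha_{\rm Q}(\beta)<1$ for all $\beta$, and as $\beta\to\infty$,

$$
\frac1{1-\alpha_{\rm Q}(\beta)}=\beta C-\ln\beta+O(1). \tag{6}
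$$

The two leading terms of (6) do not depend on $n$, and depend on $\mathcal M$ only through its capacity. Since $1/\ln2<2$, the worst-case optimal tree of an occupancy grid is polynomially larger than the worst-case Greedy tree when $\beta$ is large.

### 4.3 From Greedy to Optimal by Lookahead

Theorem 4.1 of [1] places the Greedy tree inside the optimal tree. The inclusion can be reversed with bounded lookahead and a larger trade-off parameter.

**Theorem 4.5.** Let $\theta\in(0,1)$ and $r\ge1$ satisfy

$$
(1-\theta/K)^{r+1}\le1-\theta. \tag{7}
$$

Then, for every $\ell$ and every map,

$$
\mathcal T_{\rm Q}(\beta)\subseteq\mathcal T_{{\rm G},r}(\beta/\theta)\subseteq\mathcal T_{\rm Q}(\beta/\theta). \tag{8}
$$

Condition (7) holds whenever $r+1\ge(K/\theta)\ln\frac1{1-\theta}$. It is asymptotically sharp for every $\theta$.

**Theorem 4.6.** Fix $a>0$ and $\theta\in(0,1)$, and let $\beta\to\infty$ with $r/K\to a$. Let $\theta^*(a)$ be the largest solution in $[0,1]$ of $\theta^*=1-e^{-a\theta^*}$.

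1. If $\theta<\theta^*(a)$, then for all large $\beta$, (8) holds for every map.
2. If $\theta>\theta^*(a)$, then for all large $\beta$ there is a map for which $\mathcal T_{{\rm G},r}(\beta/\theta)$ is the root alone, while
$$
L_Y(\mathcal T_{\rm Q}(\beta);\beta)\ge C\Big(1-\frac{1-e^{-a\theta}}{\theta}\Big)-o(1).
$$
The right side has a positive limit, so (8) fails.

We have $\theta^*(a)=0$ exactly when $a\le1$. Below $K$ levels of lookahead, no fixed multiple of $\beta$ suffices. Above $K$ levels, the critical multiple is $1/\theta^*(a)$. The function $\theta^*$ is also the survival probability of a Poisson branching process with mean $a$.

### 4.4 Optimistic Q-tree Search

The following algorithm deepens its tree one level at a time. It treats the information under the deepest level as if it could be had for free.

> **Algorithm 1.** Optimistic Q-tree search.
>
> **Data:** query access to the map, and $\beta$. **Result:** $\mathcal T_{\rm Q}(\beta)$.
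>
> Query $t_0$ and set $\mathcal T\leftarrow\{t_0\}$, $k\leftarrow0$. While $k<\ell$ and $\mathcal T$ has a leaf at depth $k$:
>
> 1. Expand all leaves at depth $k$, query their children, and set $k\leftarrow k+1$.
> 2. If $k<\ell$, give each leaf $t$ at depth $k$ the value $U(t)$. Give all other leaves the value $0$.
> 3. Compute the values of the interior nodes of $\mathcal T$ by recursion (1).
> 4. Delete the proper descendants of every node of value $0$.
>
> Return $\mathcal T$.

The reason for its speed is that every intermediate tree also satisfies (4).

**Theorem 4.7.** Algorithm 1 has the following properties on every map.

1. It returns $\mathcal T_{\rm Q}(\beta)$ in time $O(KN^\gamma)$.
2. It completes stage $k$ in total time $O(Kn^{\gamma k})$. The objective value of its tree is then within $O(Kn^{-(1-\gamma)k})$ of the optimum.
3. For all $\theta$ and $r$ as in Theorem 4.5, it makes at most $2n^{r+1}|\mathcal T_{\rm Q}(\beta/\theta)|$ queries.

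The factor in the third bound does not depend on $N$. On each individual map, the number of queries is thus at most proportional to the size of the optimal tree at a slightly larger parameter.

Any exact algorithm must write its output, so by Theorem 4.4 its worst-case time exponent is at least $\gamma_-$. The exponents $\gamma$ and $\gamma_-$ have the same expansion (6). The lower bound also holds if only queries are counted.

**Proposition 4.8.** Let $\mathcal M$ be convex and $\beta$ sufficiently large. Every deterministic algorithm that returns $\mathcal T_{\rm Q}(\beta)$ on all maps makes at least $N^{\gamma_--o(1)}$ queries on some map.

### 4.5 Influence of $p(x)$

For a general prior, expanding $t$ changes the objective by $p(t)[\mathrm{JS}_{\Pi}-H(\Pi)/\beta]$. Here $\Pi$ lists the conditional probabilities of the children, and $\mathrm{JS}_\Pi$ is their weighted Jensen–Shannon divergence [1]. The memory bound extends to regular priors, such as a Gaussian restricted to the environment, but not to all priors.

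**Proposition 4.9.**

1. Let $n=2^D$, and let $p(x)$ be the integral over the dyadic cell $x$ of a fixed positive continuous density on $[0,1]^D$. Then $|\mathcal T_{\rm Q}(\beta)|\le N^{\gamma+o(1)}$, uniformly over maps.
2. For every $\beta>1$ and every $\ell$, there are a positive prior and an occupancy grid for which $\mathcal T_{\rm G}(\beta)=\mathcal T_{\rm Q}(\beta)=\mathcal T_{\mathcal W}$.

## 5 Numerical Example

Consider quadtree occupancy grids, for which $K=\beta/2$ and (5) reads $(1+3\beta/8)^\gamma(4-4^\gamma)=3$. The table lists $\gamma$ and the least $r$ that satisfies (7).

| $\beta$ | $\gamma$ | $r$ for $\theta=0.5$ | $r$ for $\theta=0.9$ |
|---|---|---|---|
| 4 | 0.581 | 2 | 3 |
| 8 | 0.792 | 5 | 9 |
| 40 | 0.961 | 27 | 50 |
| 100 | 0.985 | 68 | 126 |

The guarantees take effect when $\ell$ is large compared with $K$. They promise no saving on a $128\times128$ grid at $\beta=100$. By Theorems 4.4 and 4.6, their weakening as $\beta$ grows is unavoidable in the worst case.

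For an explicit hard map, expand the root, and then recursively expand three of the four children of each expanded node, ending at depth $\ell-1$. The resulting tree $\mathcal B$ has $3^k$ interior nodes at each depth $k<\ell-1$, and $m(\mathcal B_{(t)})<4$ everywhere. It attains the exponent $\gamma(4)=\log_43$ of Lemma 4.2.

Now make the left half of each leaf of $\mathcal B$ occupied and the right half free. Greedy returns the root for every $\beta$, since $J(t_0)=0$. At $\beta=10$, every node of $\mathcal B$ has $q>\ln2-5\lambda=0$, so the optimal tree contains $\mathcal B$. Together with $\gamma(5)<0.836$, this gives

$$
0.792<\alpha_{\rm Q}(10)<0.836.
$$

## 6 Conclusions

We have shown that, under a uniform prior, the parameter $\beta$ of [1] bounds the resources that an agent uses. The memory and time exponents are both $1-1/(\beta C-\ln\beta+O(1))$. The lookahead needed for greedy growth to cover the optimum has a sharp threshold at $\beta C/\ln n$ levels. These bounds follow from the fact that each branch of an optimal tree must pay for itself out of at most $C$ nats. The bounded term in (6), and hence the exact memory exponent at a given finite $\beta$, remains undetermined.

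## Appendix

### A.1 Proof of Theorem 4.1

Put $\kappa=\sqrt{2\lambda}$ and assume that $\kappa$ is small. At a node with occupancy probability $x$, write $v=x(1-x)$ and $s=\sqrt v$. Let the children have probabilities $x+\delta_i$, and put $\sigma^2=\frac1n\sum_i\delta_i^2$. A bar denotes the average over the children, so $\bar v=v-\sigma^2$ and $\bar h=h-J$.

*Upper bound.* For $y\ge-1$,

$$
(1+y)\ln(1+y)-y\le\tfrac12y^2+\tfrac12|y|^3.
$$

For $y\ge0$ this holds because the second derivative of the left side is at most $1$. For $y<0$ it follows from the series $\sum_{k\ge2}|y|^k/(k(k-1))$.

A node expanded by Greedy has $v>0$, and $J$ is the average KL divergence of the children from the parent. Apply the inequality with $y=\delta_i/x$ and $y=-\delta_i/(1-x)$, and use $|\delta_i|\le\sqrt n\,\sigma$. This gives

$$
\frac{\kappa^2}2<J\le\frac{\sigma^2}{2v}+\frac{\sqrt n\,\sigma^3}{2v^2}.
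$$

If $\sigma\le\kappa s$, it follows that $\sigma^2\ge\kappa^2s^2-\sqrt n\,\kappa^3s$. The same bound is trivial if $\sigma>\kappa s$.

Let $\phi=v+\kappa h$ and $b=(\sqrt n+2)^2/2$. The inequality $-\ln x\le(1-x)/\sqrt x$ gives $h\le2s$. Therefore

$$
\phi-\bar\phi\ge\kappa^2s^2-\sqrt n\,\kappa^3s+\tfrac12\kappa^3,
\qquad
\kappa^2(1-b\kappa)\phi\le\kappa^2s^2-b\kappa^3s^2+2\kappa^3s.
$$

The first right side exceeds the second by $\frac12\kappa^3((\sqrt n+2)s-1)^2\ge0$. Hence $\bar\phi\le(1-\kappa^2+b\kappa^3)\phi$ at every expanded node.

The sum of $\phi$ over the depth-$k$ nodes of $\mathcal T_{\rm G}$ is thus at most $[n(1-\kappa^2+b\kappa^3)]^k\phi(t_0)$. Every expanded node has $\phi\ge\kappa h\ge\kappa J>\kappa\lambda$. Summing over $k$ gives

$$
\alpha_{\rm G}\le1+\log_n(1-\kappa^2+b\kappa^3).
$$

*Lower bound.* Let $\kappa\le1/10$ and give the root probability $1/2$. Call a node *active* if $s>\kappa$. Half of the children of an active node receive $x+\kappa s$, and half receive $x-\kappa s$. These values lie in $(0,1)$, because $\kappa s<v\le\min(x,1-x)$. The children of an inactive node all receive $x$. Each value is the average of the values of its children, so this defines a map.

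If $F''$ is convex, then

$$
\tfrac12[F(x+\delta)+F(x-\delta)]-F(x)\ge\tfrac12F''(x)\delta^2,
$$

with strict inequality if $F''$ is strictly convex and $\delta\ne0$. We use this at an active node with $\delta=\kappa s$.

For $F=-h$ we have $F''=1/v$, which gives $J>\lambda$. Ancestors of active nodes are active, so all active nodes belong to $\mathcal T_{\rm G}$. For $F=-s$ we have $F''=1/(4v^{3/2})$, which gives $\bar s\le s-\kappa^2/(8s)$.

The function $f=v-\kappa s$ is positive exactly at active nodes. At such a node,

$$
\bar f\ge(1-\kappa^2)f+\kappa^3\Big(\frac1{8s}-s\Big)\ge(1-\kappa^2-4\kappa^3)f.
$$

For the last step, the bracket is nonnegative if $s^2\le1/8$, and otherwise $f=s(s-\kappa)\ge s/4$. The inequality between the two ends therefore holds for $\max(f,0)$ at every node.

Since $f\le1/4$, there are at least $4f(t_0)[n(1-\kappa^2-4\kappa^3)]^k$ active nodes at depth $k$. Thus $\alpha_{\rm G}\ge1+\log_n(1-\kappa^2-4\kappa^3)$. Substituting $\kappa^2=2\ln n/\beta$ in the two bounds proves the theorem. ∎

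### A.2 Proof of Lemma 4.2

The function

$$
F(\gamma)=\gamma\ln(W/c)+\ln(n-n^\gamma)-\ln(n-1)
$$

is strictly concave on $[0,1)$, vanishes at $0$, and tends to $-\infty$ at $1$. For $n\ge4$ and $K\ge1$,

$$
F'(0)\ge\ln(2-1/n)-\frac{\ln n}{n-1}>0.
$$

So $F$ has a unique positive root, and this root is simple. Since $F(\gamma)$ increases with $W$ for $\gamma>0$, the root increases continuously with $K$.

With $\varepsilon=1-\gamma$, equation (5) becomes

$$
1-n^{-\varepsilon}=\frac1c(c/W)^{\gamma}=\frac1W(W/c)^\varepsilon.
$$

Since $\gamma\ge\gamma(1)>0$, the first equality gives $\varepsilon=O(W^{-\gamma(1)})$, so $\varepsilon\ln W\to0$. The second equality then gives $\varepsilon=O(1/W)$, and in turn $W\varepsilon\ln n=1+O(\ln W/W)$. Taking reciprocals in the equation yields

$$
\frac1{\varepsilon\ln n}+O(1)=W-W\varepsilon\ln(W/c)+o(1)=W-\log_nW+O(1),
$$

which is the stated expansion.

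For the counting bound, put $w(t)=W-m(\mathcal T_{(t)})\in[c,W]$. Let an interior node have value $w$, and let its children have values $w_1,\dots,w_n$. The mean depth at the node is one more than the average over its children, so

$$
\sum_iw_i=n(w+1)=(n-1)c+nw.
$$

A concave function on a simplex is minimized at a vertex. Since all $w_i\ge c$, it follows that

$$
\sum_iw_i^\gamma\ge(n-1)c^\gamma+(nw)^\gamma.
$$

Let $\phi=W^\gamma-w^\gamma\ge0$. By (5),

$$
\sum_i\phi_i\le nW^\gamma-(n-1)c^\gamma-n^\gamma w^\gamma=n^\gamma\phi.
$$

The sum of $\phi$ over depth $k$ is therefore at most $n^{\gamma k}W^\gamma$. Every interior node has $w\le W-1$, and hence $\phi\ge\gamma W^{\gamma-1}$. Dividing gives the bound. ∎

### A.3 Proof of Lemma 4.3

The points $(\mu,H(\mu))$ lie in an affine space of dimension $|\Omega_Y|$. By Carathéodory's theorem, the supremum defining $C$ may be restricted to families of at most $|\Omega_Y|+1$ distributions. By continuity, there are an integer $d$ and such a family $(\nu_i)$, with weights $\pi_i$ that are multiples of $n^{-d}$, whose Jensen–Shannon divergence is at least $C-\lambda$.

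For each leaf $z$ of $\mathcal B$, list its $n^d$ descendants at distance $d$ in lexicographic order. Cut the list into consecutive blocks of lengths $\pi_in^d$, and assign $\nu_i$ to all cells under block $i$. All leaves of $\mathcal B$ then have the same average, so $J=0$ on $\mathcal N_{\rm int}(\mathcal B)$.

Starting at $z$, expand every node that meets more than one block, and call the result $\mathcal S^z$. Each leaf of $\mathcal S^z$ lies in one block, so $g(\mathcal S^z)\ge C-\lambda$. There are at most $|\Omega_Y|$ cuts, and each is strictly inside at most one node per depth. Hence

$$
m(\mathcal S^z)\le|\Omega_Y|\sum_{j\ge0}n^{-j}=c|\Omega_Y|.
$$

Attach these subtrees to the leaves of $\mathcal B_{(t)}$. By (2),

$$
q(t)\ge C-\lambda-\lambda\big(m(\mathcal B_{(t)})+c|\Omega_Y|\big)=\lambda\big(K-A-m(\mathcal B_{(t)})\big).\qquad∎
$$

### A.4 A Family of Renewal Trees

One construction gives the lower bounds of both Theorem 4.4 and Theorem 4.6. Label the children of each node $0,\dots,n-1$, so that a uniform descent reads independent uniform digits. Fix $\Lambda>c$, and write $u=c/\Lambda=\sum_{i\ge1}u_in^{-i}$ in base $n$.

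A *trial* reads digits until, for the first time, its $i$-th digit differs from $u_i$. It *succeeds* if that digit is smaller than $u_i$, and fails otherwise. Its length $L$ satisfies

$$
\mathbb P(L=i)=(n-1)n^{-i},\qquad \mathbb P(L=i,\text{ success})=u_in^{-i}.
$$

Thus $\mathbb EL=c$, and the success probability is $u$. Trials are repeated on fresh digits. Let $\tau$ be the time at which the first successful trial ends, and let $\mathcal R_\Lambda$ be the infinite tree whose branches stop at time $\tau$.

**Lemma A.1.**

(a) From any node of $\mathcal R_\Lambda$, the expected remaining time is at most $\Lambda+c$.

(b) There is a constant $A_1$ such that, for all large $\Lambda$,
$$
\liminf_{k\to\infty}\frac1k\ln\mathbb P(\tau>k)\ge-\frac1{\Lambda-\log_n\Lambda-A_1}.
$$

(c) Every bounded stopping time $\sigma$ of the digit sequence satisfies $\mathbb P(\tau\le\sigma)\le\mathbb E\sigma/(\Lambda-c)$.

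(d) As $\Lambda\to\infty$, $\tau/\Lambda$ converges in distribution to an exponential variable of mean $1$.

*Proof.* (a) Wald's identity gives $\mathbb E\tau=c/u=\Lambda$. A trial in progress ends at each step with probability $(n-1)/n$, so its mean remaining length is $c$. The process then stops or starts afresh.

(b) Put $f_i=\mathbb P(L=i,\text{ failure})$ and $\psi(\xi)=\sum_if_i\xi^i$ for $1\le\xi<n$. Then $\psi(1)=1-u<1$. Let $j$ be the index of the first nonzero digit of $u$, so that $n^{-j}\le u$ and $j=\log_n\Lambda+O(1)$.

For $\xi=1+\eta$ with $0<\eta\le2/\Lambda$ and $\Lambda$ large,

$$
\sum_{i\ge j}u_in^{-i}\xi^i\le u\xi^j\Big[1+(n-1)\sum_{i\ge0}n^{-i}(\xi^i-1)\Big]\le u\big[1+(j+A_0)\eta\big]
$$

for a constant $A_0$. The last step uses that the first bracket is $1+O(\eta)$ and that $j^2\eta=O(1)$. Also $\mathbb E\xi^L\ge1+c\eta=1+u\Lambda\eta$. Subtracting gives

$$
\psi(1+\eta)\ge1+u\big[(\Lambda-j-A_0)\eta-1\big].
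$$

Take $\eta=1/(\Lambda-j-A_0)$. By continuity, $\psi(\xi_0)=1$ for some $\xi_0\in(1,1+\eta]$.

Consider independent lengths with the law $(f_i\xi_0^i)_{i\ge1}$, which has finite mean. Let $V_k$ be their first partial sum exceeding $k$. Wald's identity and the elementary renewal theorem give $\mathbb EV_k/k\to1$.

In the original process, $\tau>k$ if all trials fail up to and including the first one that ends after time $k$. Summing over the lengths of these trials and applying Jensen's inequality gives

$$
\mathbb P(\tau>k)\ge\mathbb E\,\xi_0^{-V_k}\ge\xi_0^{-\mathbb EV_k}.
$$

Since $\ln\xi_0\le\eta$, part (b) follows.

(c) Before time $\tau$, let $P$ be the conditional probability that the current trial succeeds, and put $R=\max(u,P)$. From time $\tau$ on, put $R=1$. Write $[y]=\min(1,\max(0,y))$.

Before $\tau$, reading the digit $e$ changes $R$ to $\max(u,[nP-e])$, which is at most $\max(u,[nR-e])$. For $e=0$ the latter equals $[nR]$. For each of the other $n-1$ digits it is at most $u+[nR-e]$.

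Since $\sum_{e=0}^{n-1}[nR-e]=nR$, the conditional mean increment of $R$ is at most $(n-1)u/n=1/\Lambda$. Initially $R=u$, so optional stopping gives

$$
u+(1-u)\mathbb P(\tau\le\sigma)\le\mathbb ER_\sigma\le u+\mathbb E\sigma/\Lambda.
$$

Finally, $(1-u)\Lambda=\Lambda-c$.

(d) Continue the trials indefinitely, and let $G$ be the index of the first success. It is geometric with parameter $u$, so $uG$ converges to an exponential variable of mean $1$, and $G\to\infty$ in probability.

The law of the sequence of lengths does not depend on $u$. The strong law of large numbers therefore gives $\tau/G\to c$ in probability. The claim follows from $\tau/\Lambda=(\tau/(cG))\,uG$. ∎

### A.5 Proof of Theorem 4.4

By (4) and Lemma 4.2,

$$
|\mathcal T_{\rm Q}(\beta)|\le1+n\frac W\gamma\sum_{k<\ell}n^{\gamma k}=O(KN^\gamma),
$$

where we used $\gamma\ge\gamma(1)>0$.

For the lower bound, take $A$ and $d$ from Lemma 4.3 and put $\Lambda=K-A-c-1$. Let $\mathcal B$ be $\mathcal R_\Lambda$ truncated at depth $k=\ell-d$. Truncation cannot increase mean depths, so Lemma A.1(a) gives $m(\mathcal B_{(t)})\le K-A-1$ everywhere.

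The map of Lemma 4.3 therefore has $q(t)\ge\lambda>0$ at all nodes of $\mathcal B$, including its leaves. By Lemma A.1(b),

$$
|\mathcal T_{\rm Q}(\beta)|\ge n^k\,\mathbb P(\tau>k)\ge n^k\exp\Big(-\frac{k}{\Lambda-\log_n\Lambda-A_1}-o(k)\Big).
$$

The integer $d$ does not depend on $\ell$. Moreover,

$$
(\Lambda-\log_n\Lambda-A_1)\ln n\ge\beta C-\ln\beta-A'
$$

for a suitable constant $A'$. This proves the lower bound. Thus $\gamma_-\le\alpha_{\rm Q}\le\gamma$, and (6) follows from Lemma 4.2. ∎

### A.6 Proof of Theorem 4.5

The second inclusion in (8) follows from (2). For the first we prove a slightly more general claim, which is used again in A.8.

Let $\mathcal S$ be rooted at $t$, with $m=m(\mathcal S)>0$. Let $\mathcal S_j$ be its truncation at height $j$, and put $s_j=\mathbb P(\tau_{\mathcal S}>j)$.

*Claim.* Suppose that (7) holds and that some number $\Gamma$ satisfies

$$
\lambda m<\Gamma\le g(\mathcal S_j)+Cs_j\qquad\text{for }0\le j\le r. \tag{9}
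$$

Then $g(\mathcal S_j)>\theta\lambda m(\mathcal S_j)$ for some $j\le r$.

Suppose otherwise, and put $D_j=m-\theta m(\mathcal S_j)$. Since $C=\lambda K$, (9) gives $D_j<Ks_j$ for $j\le r$. Also $m(\mathcal S_{j+1})=m(\mathcal S_j)+s_j$, so

$$
D_{j+1}=D_j-\theta s_j<(1-\theta/K)D_j.
$$

We have $D_0=m$ and $m(\mathcal S_{r+1})\le m$. Hence

$$
(1-\theta)m\le D_{r+1}<(1-\theta/K)^{r+1}m,
$$

contrary to (7). This proves the claim.

Now let $t$ be interior to $\mathcal T_{\rm Q}(\beta)$, let $\mathcal S$ be the part of that tree rooted at $t$, and take $\Gamma=g(\mathcal S)$. The left inequality in (9) is the statement $q(t)>0$. For the right one, the interior nodes of $\mathcal S$ at distance $j$ from $t$ have total conditional probability $s_j$. By (3), the subtree under each has gain at most $C$.

By the claim, $t$ passes the $r$-step test at parameter $\beta/\theta$. The same holds for all its ancestors, which proves the first inclusion. ∎

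### A.7 Proof of Theorem 4.6

The function $\theta\mapsto1-e^{-a\theta}-\theta$ is strictly concave and vanishes at $0$. It is positive on $(0,\theta^*)$ and negative on $(\theta^*,1)$.

If $\theta<\theta^*$, then $(1-\theta/K)^{r+1}\to e^{-a\theta}<1-\theta$, and Theorem 4.5 applies.

Suppose that $\theta>\theta^*$. Put $\Lambda=K/\theta+c$, and let $\mathcal B$ be $\mathcal R_\Lambda$ truncated at depth $r$. Take the map of Lemma 4.3 with $\ell=r+d$.

Let $\mathcal S$ be any abstraction of height at most $r$. Since $J=0$ on $\mathcal N_{\rm int}(\mathcal B)$, all of its gain comes from subtrees $\mathcal S_{(z)}$ in which $z$ is a leaf of $\mathcal B$ and interior to $\mathcal S$. Such a node has depth less than $r$, so it is a leaf of $\mathcal R_\Lambda$. By (3) and Lemma A.1(c),

$$
g(\mathcal S)\le C\,\mathbb P(\tau\le\tau_{\mathcal S})\le\frac{\lambda K\,m(\mathcal S)}{\Lambda-c}=\theta\lambda m(\mathcal S).
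$$

Thus $\mathcal T_{{\rm G},r}(\beta/\theta)$ is the root alone.

On the other hand, $r/\Lambda\to a\theta$. Lemma A.1(d), applied to the uniformly bounded variables $\min(\tau,r)/\Lambda$, gives

$$
\frac{m(\mathcal B)}K=\frac{\mathbb E\min(\tau,r)}K\longrightarrow\frac{1-e^{-a\theta}}\theta<1.
$$

By Lemma 4.3, the optimal value satisfies $q(t_0)\ge C\,(1-A/K-m(\mathcal B)/K)$, as required. ∎

### A.8 Proof of Theorem 4.7

Define $q_k$ on the nodes of depth at most $k$ by recursion (1). Its boundary values at depth $k$ are $U$ if $k<\ell$, and $0$ if $k=\ell$. Let $\mathcal T^k$ be grown from $t_0$ by expanding the nodes of depth less than $k$ with $q_k>0$. Then $q_\ell=q$ and $\mathcal T^\ell=\mathcal T_{\rm Q}(\beta)$.

*Correctness.* At a node of depth $k<\ell$, identity (3) gives

$$
q_{k+1}(t)\le\max\{U(t)-\lambda,0\}\le q_k(t).
$$

The recursion is monotone, so $q_{k+1}\le q_k$ at all smaller depths as well. In particular, a value that has reached $0$ stays $0$.

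Suppose that the algorithm holds $\mathcal T^k$. Its leaves of depth less than $k$ have $q_k=0$, and hence $q_{k+1}=0$. The next stage therefore gives every leaf of the enlarged tree its true $q_{k+1}$-value. It computes $q_{k+1}$ exactly on that tree, and pruning leaves $\mathcal T^{k+1}$.

If $\mathcal T^k$ has no leaf at depth $k$, then $q=q_k=0$ on all its leaves. It follows that $q=q_k$ on all of $\mathcal T^k$, so $\mathcal T^k=\mathcal T_{\rm Q}(\beta)$. Both ways of terminating are thus correct.

*Time.* Let $t$ be interior to $\mathcal T^k$ and put $\mathcal S=\mathcal T^k_{(t)}$. On the leaves of $\mathcal S$ we have $q_k\le U$. Unrolling the recursion and using (3),

$$
0<q_k(t)=g(\mathcal S)+\mathbb Eq_k(Z_{\mathcal S})-\lambda m(\mathcal S)\le C-\lambda m(\mathcal S). \tag{10}
$$

Lemma 4.2 applies to $\mathcal T^k$ and gives $|\mathcal T^k|=O(Kn^{\gamma k})$. Stage $k+1$ takes time $O(|\mathcal T^k|)$. Summing the geometric series proves the time bounds in parts 1 and 2.

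*Error.* Only leaves of $\mathcal T^k$ at depth $k$ can have a nonzero value, and each such value is at most $C$. Their total probability equals that of the interior nodes at depth $k-1$. For $k\ge1$, Lemma 4.2 therefore gives

$$
q(t_0)\le q_k(t_0)\le L_Y(\mathcal T^k;\beta)+C\,\frac W\gamma\,n^{-(1-\gamma)(k-1)}.
$$

This completes part 2.

*Queries.* Let $k<\ell$, and let $t$ be an interior node of $\mathcal T^k$ of depth less than $k-r$. Put $\mathcal S=\mathcal T^k_{(t)}$ and $\Gamma=g(\mathcal S)+\mathbb Eq_k(Z_{\mathcal S})$. By (10), $\Gamma>\lambda m(\mathcal S)$.

Leaves of $\mathcal S$ within distance $r$ of $t$ have depth less than $k$, and hence value $0$. So for $j\le r$,

$$
\Gamma-g(\mathcal S_j)=\sum_z\frac{p(z)}{p(t)}\Big[g(\mathcal S_{(z)})+\mathbb Eq_k(Z_{\mathcal S_{(z)}})\Big]\le Cs_j.
$$

Here $z$ ranges over the interior nodes of $\mathcal S$ at distance $j$ from $t$, and the inequality follows from (3). Thus (9) holds, and $t$ passes the $r$-step test at parameter $\beta/\theta$.

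Consequently, every node of $\mathcal T^k$ of depth at most $\max(k-r,0)$ lies in $\mathcal T_{\rm Q}(\beta/\theta)$. Each node queried in stage $k+1$ is at most $r+1$ levels below such a node. The total number of queries is therefore at most

$$
(1+n+\dots+n^{r+1})\,|\mathcal T_{\rm Q}(\beta/\theta)|\le2n^{r+1}|\mathcal T_{\rm Q}(\beta/\theta)|.\qquad∎
$$

### A.9 Proof of Proposition 4.8

Take the tree $\mathcal B$ and the map of A.5. The tree has at least $N^{\gamma_--o(1)}$ leaves, and each of them is interior to $\mathcal T_{\rm Q}(\beta)$.

Suppose that the algorithm queries no proper descendant of some leaf $z$ of $\mathcal B$. Replace the distribution of every cell under $z$ by $\mu_z$, which lies in $\mathcal M$ by convexity. All answers to the algorithm's queries are unchanged, so its output is unchanged.

In the new map $q(z)=0$, so $z$ is not interior to the optimal tree and the output is wrong. The algorithm must therefore make a separate query under each leaf of $\mathcal B$. ∎

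### A.10 Proof of Proposition 4.9

*Part 1.* Fix $\varepsilon\in(0,1)$. By uniform continuity and positivity, there is a depth $k_0$, independent of $\ell$, such that the density varies by a factor of at most $1+\varepsilon$ within each node of that depth.

Let $t$ be an interior node of $\mathcal T_{\rm Q}(\beta)$ of depth at least $k_0$, and let $\mathcal S$ be the part of the tree rooted at $t$. The conditional information gain of $\mathcal S$ is at most $C$, since (3) also holds for weighted averages. Its contribution to the objective is positive, so

$$
\beta C>\sum_{z\in\mathcal N_{\rm int}(\mathcal S)}\frac{p(z)}{p(t)}H(\Pi_z)\ge\frac{\ln n-\ln(1+\varepsilon)}{1+\varepsilon}\,m(\mathcal S).
$$

Here $m$ is computed under the uniform prior. The second inequality holds because every entry of $\Pi_z$ is at most $(1+\varepsilon)/n$, and $p(z)/p(t)$ is at least $1/(1+\varepsilon)$ times its uniform value.

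Thus $m(\mathcal S)\le K_\varepsilon$, where $K_\varepsilon\downarrow K$ as $\varepsilon\downarrow0$. Apply Lemma 4.2 under each of the at most $n^{k_0}$ nodes at depth $k_0$. The size of the tree is at most $N^{\gamma(K_\varepsilon)}$ times a factor independent of $\ell$ and of the map. Continuity of $\gamma$ finishes the proof.

*Part 2.* At each node of depth $k$, give the first child conditional probability $1-(n-1)\varepsilon_k$, and give each other child probability $\varepsilon_k$. A cell is occupied if the path to it takes an odd number of steps to children other than the first, and is free otherwise. At depth $k$,

$$
H(\Pi)=h((n-1)\varepsilon_k)+(n-1)\varepsilon_k\ln(n-1).
$$

As the parameters at greater depths tend to $0$, the label under each child becomes deterministic, and the first child has the opposite label to the others. Hence $\mathrm{JS}_\Pi\to h((n-1)\varepsilon_k)$. At depth $\ell-1$ this is an equality.

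The ratio $h((n-1)\varepsilon_k)/H(\Pi)$ tends to $1$ as $\varepsilon_k\to0$, so it exceeds $1/\beta$ for small $\varepsilon_k$. Choose $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_{\ell-1}>0$ in this order. Take each small enough for its own ratio to exceed $1/\beta$, and for the strict inequalities at smaller depths to be preserved.

Then $\mathrm{JS}_\Pi>H(\Pi)/\beta$ at every interior node of $\mathcal T_{\mathcal W}$. Every expansion increases the objective, so both algorithms return $\mathcal T_{\mathcal W}$. ∎
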